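# Duality without Local Compactness in Infinite Linear Programming: an Independence Theorem

Claude

*Autonomous unpublished manuscript*

## §1. Introduction and setting of the problem

Nakamura and Yamasaki [13] obtained a duality theorem from a recession condition of Fan, assuming that the cone of the variables is locally compact. They also showed by an example that this assumption cannot simply be dropped. We ask whether there are infinite-dimensional spaces in which it can. For a large class of spaces, the answer is independent of the usual axioms ZFC of set theory.

All linear spaces are real. Pairings separate points and are written $\langle\ ,\ \rangle$, and paired spaces carry their weak topologies. A *program* consists of two pairs $(X,Y)$ and $(Z,W)$, a continuous linear map $A\colon X\to Z$, closed convex cones $P\subset X$ and $Q\subset Z$, and elements $y_0\in Y$ and $z_0\in Z$. Writing $P^+$ and $Q^+$ for the dual cones, we put

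$$M=\inf\{\langle x,y_0\rangle;\ x\in P,\ Ax-z_0\in Q\},\tag{1.1}$$

$$M^*=\sup\{\langle z_0,w\rangle;\ w\in Q^+,\ y_0-A^*w\in P^+\}.\tag{1.2}$$

The equality $M=M^*$ is studied through the cones

$$H=\{(Ax-z,\ r+\langle x,y_0\rangle);\ x\in P,\ z\in Q,\ r\ge0\},$$

$$H^*=\{(A^*w+y,\ r-\langle z_0,w\rangle);\ w\in Q^+,\ y\in P^+,\ r\ge0\}$$

and the following conditions, where the superscript $i$ denotes the interior in the Mackey topology.

(F) $x\in P$, $Ax\in Q$ and $\langle x,y_0\rangle\le0$ imply $x=0$.

(F\*) $w\in Q^+$, $-A^*w\in P^+$ and $\langle z_0,w\rangle\ge0$ imply $w=0$.

(G) $y_0\in(A^*(Q^+)+P^+)^i$.

(G\*) $z_0\in(A(P)-Q)^i$.

Conditions (F) and (F\*) come from [9]. We collect Theorems 1.1, 3.1 and 4.1 of [13] in one statement. Part (a) goes back to Kretschmer [12], and part (b) improves a theorem of Fan [10].

**THEOREM 1.1.** (a) *If $H$ is closed and one of $M$, $M^*$ is finite, then $M=M^*$ and the infimum (1.1) is attained.*

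(b) *If $P$ is locally compact, then* (F) *implies that $H$ is closed.*

(c) *If $(A^*(Q^+)+P^+)^i$ is nonempty, then* (F) *is equivalent to* (G).

Our problem is the following.

(N) In which pairs are the assumptions of (b) and (c) unnecessary?

Call a sequence $(e_n)$ in $X$ *unscalable* if $(t_ne_n)$ is unbounded for every choice of numbers $t_n>0$. Such sequences exist in the dual of every non-normable metrizable barrelled space, and in every infinite-dimensional space whose bounded sets are finite-dimensional. They do not exist in a normed space paired with its dual.

We use two hypotheses, each consistent with ZFC if ZFC is consistent. One is the continuum hypothesis CH. The other is the inequality

(BS) $\mathfrak u<\min\{\mathfrak s,\mathfrak g\}$

between cardinals recalled in §2. Our answers are as follows.

(I) Under (BS), every pair with an unscalable sequence in $X$ carries a program with two scalar constraints which satisfies (F) and has $M^*=0<1=M$ (Theorem 4.3).

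(II) Under CH, there is a self-paired space $E$ with an unscalable sequence such that (b), (c) and their dual statements hold without their assumptions, whenever $X$ and $Z$ have the form $E^m\times R^k$ (Theorems 4.2 and 5.1).

(III) If ZFC is consistent, it does not decide whether every infinite-dimensional Hausdorff locally convex space contains an infinite-dimensional pointed closed convex cone (Theorem 5.2). Here *pointed* means that the cone contains no line.

The familiar duality gaps, such as those of Kretschmer and Gale (see [12], [15]), are built in particular spaces. Converses of Dieudonné's closedness theorem [8] have been studied in reflexive Banach spaces [1]. Result (I) assumes neither completeness nor separability, and (II) shows that it cannot be proved in ZFC alone. We know of no earlier result of the kind (I) or (III). Set theory also enters the related separable quotient problem (see [11], [14]), but we use none of that work.

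The geometric results behind (I) and (II) are proved in §2 and §3. They are applied to $H$ and $H^*$ in §4. Conditions (G) and (G\*) and the independence theorem are treated in §5.

## §2. Closed cones generated by a sequence

Let $\mathbb N=\{1,2,\dots\}$. Functions on $\mathbb N$ are nonnegative unless otherwise stated, and "almost all" means all but finitely many. Write $f\le^*g$ if $f(n)\le g(n)$ for almost all $n$. A family of functions is *bounded* if all its members are $\le^*$ a single function. It is *dominating* if every function is $\le^*$ one of its members.

A set $C$ *splits* $J\subset\mathbb N$ if $J\cap C$ and $J\setminus C$ are both infinite. A family of infinite subsets of $\mathbb N$ is *groupwise dense* if it is closed under infinite subsets and finite modifications, and if, for every partition of $\mathbb N$ into finite intervals, it contains the union of infinitely many of the intervals.

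We need four cardinals (see [5]):

- $\mathfrak d$ is the least size of a dominating family.
- $\mathfrak s$ is the least size of a family of sets such that every infinite subset of $\mathbb N$ is split by one of them.
- $\mathfrak u$ is the least size of a base of a free ultrafilter on $\mathbb N$.
- $\mathfrak g$ is the least number of groupwise dense families with empty intersection.

One always has $\aleph_1\le\mathfrak s\le\mathfrak d\le2^{\aleph_0}$. We quote two deeper facts.

**PROPOSITION 2.1.** (a) *If ZFC is consistent, then so is ZFC together with* (BS).

(b) *If $\mathfrak u<\mathfrak g$, then for any free ultrafilters $\mathcal U,\mathcal V$ on $\mathbb N$ there is a finite-to-one map $\pi\colon\mathbb N\to\mathbb N$ with $\pi(\mathcal U)=\pi(\mathcal V)$.*

For (a), the countable support model of Blass and Shelah [7] has $\mathfrak u=\aleph_1$ and $\mathfrak s=\aleph_2$, and it satisfies $\mathfrak u<\mathfrak g$ by [4], [6]. For (b), see [6] or [5; §9].

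Fix a free ultrafilter $\mathcal U$ with a base $\mathcal B$ of size $\mathfrak u$. We shall often use this observation.

(2.1) If $\mathcal F$ is an unbounded family of nondecreasing functions, $J$ is infinite and $g$ is a function, then some $f\in\mathcal F$ exceeds $g$ at infinitely many points of $J$.

Indeed, otherwise $n\mapsto g(\min\{j\in J;\ j\ge n\})$ would bound $\mathcal F$.

The first lemma uses ideas from the classification of growth types in [6].

**LEMMA 2.1.** *Assume $\mathfrak u<\mathfrak g$, and let $\mathcal F$ be a family of nondecreasing functions.*

(a) *If the finite sums of members of $\mathcal F$ do not form a dominating family, then there is a family $\mathcal D$ of at most $\mathfrak u$ nondecreasing functions such that each member of $\mathcal F$ is majorized by a member of $\mathcal D$.*

(b) *If $\mathcal F$ is unbounded and admits such a family $\mathcal D$, then $\mathcal F$ has an unbounded subfamily of size at most $\mathfrak u$.*

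PROOF. (a) There is a function $g$ which exceeds each finite sum at infinitely many points. Hence the sets $C_f=\{n;\ f(n)\le g(n)\}$, $f\in\mathcal F$, belong to a common free ultrafilter $\mathcal V$. Take $\pi$ as in Proposition 2.1(b). For $B\in\mathcal B$ and $n\in\mathbb N$, choose $k\in\pi(B)$ with $\pi^{-1}(k)\subset[n,\infty)$, and let $g_B(n)$ be the maximum of $g$ on $\pi^{-1}(k)$.

Given $f\in\mathcal F$, there is $B\in\mathcal B$ with $\pi(B)\subset\pi(C_f)$. The fibre chosen for $B$ and $n$ then contains some $m\in C_f$, and
$$f(n)\le f(m)\le g(m)\le g_B(n).$$
The functions $n\mapsto\max_{j\le n}g_B(j)$ form the required family.

(b) For $g\in\mathcal D$, let $\mathcal G_g$ consist of the infinite sets $J$ such that some $f\in\mathcal F$ satisfies $f\ge g$ at almost all points of $J$. This family is groupwise dense. In fact, given consecutive intervals $[a_k,a_{k+1})$, (2.1) yields $f\in\mathcal F$ with $f(a_k)>g(a_{k+1})$ for infinitely many $k$. The union of the corresponding intervals belongs to $\mathcal G_g$.

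Since $|\mathcal D|<\mathfrak g$, some $J$ belongs to every $\mathcal G_g$. Choose a corresponding $f_g\in\mathcal F$ for each $g$. The family $\mathcal D$ is unbounded because $\mathcal F$ is. Applying (2.1) to $\mathcal D$ and $J$, we see that $\{f_g;\ g\in\mathcal D\}$ is unbounded. ∎

The next lemma is a special case of Bartoszyński's results [2]. We include a proof based on his coding argument.

**LEMMA 2.2.** *Let $|I|<\mathfrak s$. For $\iota\in I$ and $n\in\mathbb N$, let $T_\iota(n)\subset\mathbb N$ have at most $n$ elements. Then there is $t\colon\mathbb N\to\mathbb N$ such that, for each $\iota$, $t(n)\notin T_\iota(n)$ for almost all $n$.*

PROOF. For each $n$, identify $\mathbb N$ with the countable set of maps from $n^2$-element subsets of $\mathbb N$ into $\mathbb N$. Fix $\iota$, and run through the members of $T_\iota(1),T_\iota(2),\dots$ in order. Since $1+\dots+n\le n^2$, we can pick in the domain of each member a point not picked before. Thus there is $f_\iota\colon\mathbb N\to\mathbb N$ which agrees with each of these members at some point.

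There are fewer than $\mathfrak s$ sets of the form
$$\{k;\ \text{the coefficient of }2^j\text{ in the binary expansion of }f_\iota(k)\text{ is }1\}.$$
Take an infinite set $J$ split by none of them. Along $J$, the digits of $f_\iota(k)$ converge to a binary sequence $r_\iota$. As $|I|<2^{\aleph_0}$, some binary sequence $r$ differs from every $r_\iota$. Let $g(k)$ be a positive integer whose lowest $k$ digits agree with $r$. For each $\iota$, we have $g(k)\ne f_\iota(k)$ for almost all $k\in J$.

Partition $J$ into sets $J_n$ with $|J_n|=n^2$, and let $t(n)$ be the restriction of $g$ to $J_n$. If $t(n)\in T_\iota(n)$, then $g$ and $f_\iota$ agree somewhere on $J_n$. This happens for only finitely many $n$. ∎

From now on in this section, $(X,Y)$ is a pair and $e_0,e_1,\dots$ is an unscalable sequence in $X$. Put
$$\hat y(n)=\max_{0\le k\le n}|\langle e_k,y\rangle|\qquad(y\in Y).$$
The family $\{\hat y;\ y\in Y\}$ is unbounded, since a bound $g$ would make the sequence $e_n/(1+g(n))$ bounded. For $n,t\in\mathbb N$, define
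$$x(n,t)=(2t+3)^n\sum_{k=0}^nt^ke_k .$$

**LEMMA 2.3.** *For fixed $y$ and $n$, the inequality $|\langle x(n,t),y\rangle|\ge\hat y(n)$ fails for at most $n$ values of $t$.*

PROOF. We may suppose that $\hat y(n)>0$. Factor over the complex numbers:
$$p(t)=\sum_{k=0}^n\langle e_k,y\rangle t^k=a\prod_{j=1}^d(t-\zeta_j),\qquad d\le n.$$
Then $\hat y(n)\le|a|\prod_j(1+|\zeta_j|)$. All but at most $n$ positive integers $t$ satisfy $|t-\zeta_j|\ge1/2$ for every $j$. For these $t$,
$$1+|\zeta_j|\le1+t+|t-\zeta_j|\le(2t+3)|t-\zeta_j|,$$
and so $\hat y(n)\le(2t+3)^n|p(t)|$. ∎

Call a sequence $(x_n)$ in the linear span of the $e_k$ *admissible* if it has the following two properties, both of which pass to subsequences.

($\alpha$) For each $y\in Y$ there is $y'\in Y$ with $\langle x_n,y'\rangle\ge n(1+|\langle x_n,y\rangle|)$ for almost all $n$.

($\beta$) For each infinite set $J$ and each function $g$ there is $y\in Y$ with $\langle x_n,y\rangle>g(n)$ for infinitely many $n\in J$.

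**LEMMA 2.4.** *Let $Y_0\subset Y$ and a family $\mathcal D$ of functions both have size less than $\mathfrak s$. Suppose that $\{\hat y;\ y\in Y_0\}$ is unbounded, and that for each $y\in Y$ there is $g\in\mathcal D$ with $\hat y\le^*g$. Then an admissible sequence exists.*

PROOF. By Lemmas 2.2 and 2.3, we can choose $x_n=x(n,t(n))$ so that each $y\in Y_0$ satisfies $|\langle x_n,y\rangle|\ge\hat y(n)$ for almost all $n$. Let $h(n)$ be the sum of the coefficients in the definition of $x_n$. Then $|\langle x_n,y\rangle|\le h(n)\hat y(n)$ for all $y\in Y$ and all $n$.

For $g\in\mathcal D$, put $g'(n)=n(1+h(n)g(n))$. Choose an infinite set $J$ split by none of the sets
$$\{n;\ \langle x_n,y\rangle\ge0\},\qquad\{n;\ \hat y(n)>g'(n)\}\qquad(y\in Y_0,\ g\in\mathcal D).$$
After changing the signs of some members of $Y_0$, each $y\in Y_0$ satisfies $\langle x_n,y\rangle\ge\hat y(n)$ for almost all $n\in J$. By (2.1), the subsequence $(x_n)_{n\in J}$ has property ($\beta$).

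Let $y\in Y$, and take $g\in\mathcal D$ with $\hat y\le^*g$. By (2.1), there is $v\in Y_0$ such that $\hat v>g'$ at infinitely many points of $J$, hence at almost all of them. For almost all $n\in J$ we obtain
$$\langle x_n,v\rangle\ge g'(n)\ge n(1+|\langle x_n,y\rangle|).$$
This proves ($\alpha$). ∎

**LEMMA 2.5.** *Under* (BS), *an admissible sequence exists.*

PROOF. For $B\in\mathcal B$, let $f_B(n)$ be the $(n^2+1)$-th element of $B$. Since $\mathfrak u<\mathfrak s\le\mathfrak d$, these functions do not form a dominating family. So there are integers $1=k_0<k_1<\cdots$ such that each $B\in\mathcal B$ satisfies $f_B(n)<k_n$ for some $n$. Put $I_n=[k_{n-1},k_n)$. Each $B\in\mathcal B$ then has more than $j$ points in some $I_j$. Consequently, a set having at most $n$ points in every $I_n$ does not belong to $\mathcal U$.

For $m\in I_n$, put $x_m=x(n,m)$ and $\tilde y(m)=\hat y(n)$. Lemma 2.3 now gives
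$$\{m;\ |\langle x_m,y\rangle|\ge\tilde y(m)\}\in\mathcal U\qquad(y\in Y).$$
Since $\mathcal U$ is an ultrafilter, either $y$ or $-y$ belongs to one of the sets
$$Y_B=\{y\in Y;\ \langle x_m,y\rangle\ge\tilde y(m)\text{ for all }m\in B\}\qquad(B\in\mathcal B).$$

Suppose first that, for some $B$, the finite sums of the functions $\tilde y$, $y\in Y_B$, form a dominating family. For every function $g$, a finite sum $y$ of members of $Y_B$ then satisfies $\langle x_m,y\rangle>g(m)$ for almost all $m\in B$. Thus $(x_m)_{m\in B}$ is admissible.

Otherwise Lemma 2.1(a) applies to $\{\tilde y;\ y\in Y_B\}$ for every $B$. The function $\tilde y$ does not depend on the sign of $y$, and $\hat y(n)=\tilde y(k_{n-1})$. Hence there is a family of at most $\mathfrak u\cdot\mathfrak u=\mathfrak u$ nondecreasing functions containing a majorant of every $\hat y$, $y\in Y$. Lemma 2.1(b) supplies $Y_0\subset Y$ of size at most $\mathfrak u$ with $\{\hat y;\ y\in Y_0\}$ unbounded. As $\mathfrak u<\mathfrak s$, Lemma 2.4 applies. ∎

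We can now prove the main result of this section.

**THEOREM 2.1.** *Assume* (BS). *The linear span of any unscalable sequence in $X$ contains a linearly independent sequence $(x_n)$ with the following properties.*

(a) *The cone $K$ of finite nonnegative combinations of the $x_n$ is closed in $X$.*

(b) *There are $y_1,y_2\in Y$ with $0<n\langle x_n,y_1\rangle\le\langle x_n,y_2\rangle$ for all $n$.*

PROOF. Take an admissible sequence. If its span were finite-dimensional, ($\beta$) would fail for $g(n)=n\|x_n\|$, with any norm on that span. Passing to a subsequence, we may therefore assume linear independence.

Apply ($\alpha$) to $y=0$ and discard finitely many terms. We obtain $y_1\in Y$ which is positive at every $x_n$. By adding a multiple of $y_1$ to $y'$, we can now make the inequality in ($\alpha$) hold for all $n$. In particular (b) holds.

Let $x$ belong to the closure of $K$. Consider the sequence space
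$$\mathcal S=\{(\langle x_n,y\rangle)_n;\ y\in Y\}.$$
The formula $\varphi((\langle x_n,y\rangle)_n)=\langle x,y\rangle$ defines a positive linear functional on $\mathcal S$, because every $y$ which is nonnegative on $K$ is nonnegative at $x$.

Let $\mathcal I$ be the space of real sequences whose absolute value is majorized by a member of $\mathcal S$. It contains $\mathcal S$ and the unit vectors $\delta_n$. By Kantorovich's theorem, a positive linear functional on a majorizing subspace has a positive linear extension. Extend $\varphi$ to $\mathcal I$ in this way, and put $t_n=\varphi(\delta_n)\ge0$.

For $s\in\mathcal S$, choose $s'\in\mathcal S$ with $s'_n\ge n|s_n|$ for all $n$. Then $|s-\sum_{n\le k}s_n\delta_n|\le s'/k$. Letting $k\to\infty$, we get
$$\varphi(s)=\sum_{n=1}^\infty t_ns_n\qquad(s\in\mathcal S).$$
If infinitely many $t_n$ were positive, ($\beta$) would give $s\in\mathcal S$ with $t_ns_n>1$ infinitely often, contradicting the convergence of this series. Hence $x$ is the finite sum $\sum t_nx_n$, and $x\in K$. ∎

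**REMARK 2.1.** If $\dim Y<\mathfrak s$, then Theorem 2.1 holds without (BS). Apply Lemma 2.4 with $Y_0$ a Hamel basis of $Y$, and with $\mathcal D$ the family of finite sums, repetitions allowed, of the functions $\hat y$, $y\in Y_0$. The family $\{\hat y;\ y\in Y_0\}$ is unbounded, since a bound $g$ for it would make $n\mapsto ng(n)$ a bound for all $\hat y$.

## §3. A space with few pointed cones

In this section we assume CH. The construction combines the classical recursion for a Luzin set with the transfinite definition of a bilinear form. For earlier forms with unusual orthogonality properties, see [3].

Let $E$ be a linear space with Hamel basis $\{a_\alpha,b_\alpha;\ \alpha<\omega_1\}$, and let $E_\alpha$ be the span of the $a_\beta,b_\beta$ with $\beta<\alpha$. Given linear functionals $\varphi_\alpha$ on $E_\alpha$, define a symmetric bilinear form by

$$\begin{gathered}\langle a_\alpha,e\rangle=0,\quad\langle b_\alpha,e\rangle=\varphi_\alpha(e)\quad(e\in E_\alpha),\\ \langle a_\alpha,a_\alpha\rangle=\langle b_\alpha,b_\alpha\rangle=0,\quad\langle a_\alpha,b_\alpha\rangle=1.\end{gathered}\tag{3.1}$$

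Its restriction to $E_\alpha$ depends only on the $\varphi_\beta$ with $\beta<\alpha$. The vectors $a_\alpha$ are mutually orthogonal.

The form is nondegenerate on $E$ and on each $E_\alpha$. To see this, let $e\ne0$. If $e$ involves some $b_\beta$, take the largest such $\beta$; then $\langle e,a_\beta\rangle\neq0$. Otherwise take the smallest $\beta$ for which $e$ involves $a_\beta$; then $\langle e,b_\beta\rangle\ne0$.

We pair $E^m$ with itself by adding the forms of the coordinates. For $\lambda\in R^m$, $x\in E^m$ and $e\in E$, write
$$\lambda\cdot x=\sum_j\lambda_jx_j\in E,\qquad\lambda\otimes e=(\lambda_1e,\dots,\lambda_me)\in E^m,$$
so that $\langle x,\lambda\otimes e\rangle=\langle\lambda\cdot x,e\rangle$. For a nonempty set $\Delta\subset E^m$, put
$$N(\Delta)=\{\lambda\in R^m;\ \lambda\cdot\Delta\text{ has finite-dimensional span}\}.$$
This is a subspace of $R^m$, and $N(\Delta)\cdot\Delta$ has finite-dimensional span. Let $V(\Delta)$ be its orthogonal complement for the Euclidean inner product $(\ ,\ )$.

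**LEMMA 3.1.** *For every finite-dimensional subspace $L$ of $E$ there is $x\in\operatorname{conv}\Delta$ such that $\lambda\cdot x\notin L$ for all nonzero $\lambda\in V(\Delta)$.*

PROOF. Choose $x\in\operatorname{conv}\Delta$ for which the map $\lambda\mapsto\lambda\cdot x+L$ from $V(\Delta)$ to $E/L$ has the largest possible rank $k$. Let $\lambda^1,\dots,\lambda^k$ have independent images, and suppose that some $\lambda^0\ne0$ lies in the kernel. As $\lambda^0\notin N(\Delta)$, there is $x'\in\Delta$ with $\lambda^0\cdot x'\notin L+V(\Delta)\cdot x$.

Put $x^t=(1-t)x+tx'$. As $t\downarrow0$, the vectors $t^{-1}\lambda^0\cdot x^t,\lambda^1\cdot x^t,\dots,\lambda^k\cdot x^t$ converge, in a finite-dimensional subspace of $E/L$, to independent vectors. Thus $x^t$ gives rank at least $k+1$ for small $t>0$, a contradiction. ∎

For $\alpha<\omega_1$, give the algebraic dual of $E_\alpha$ the topology of pointwise convergence. It is a countable product of lines, hence a Baire space.

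**LEMMA 3.2.** *Suppose that the form has been defined on $E_\alpha$, and let $\Delta\subset E_\alpha^m$ be nonempty. All linear functionals $\varphi$ on $E_\alpha$ outside a meagre set satisfy*
$$\sup_{x\in\operatorname{conv}\Delta}\big(\varphi(\lambda\cdot x)+\langle x,y\rangle\big)=\infty\quad\text{for all }\lambda\in R^m\setminus N(\Delta),\ y\in E_\alpha^m.\tag{3.2}$$

PROOF. We may assume that $V(\Delta)\ne\{0\}$. The set of pairs $(\lambda,y)$ in (3.2) is a countable union of finite-dimensional compact sets. Fix one of them, $K$, and an integer $c$. Let $\Phi$ be the set of $\varphi$ for which the supremum is at most $c$ for some $(\lambda,y)\in K$. Compactness of $K$ shows that $\Phi$ is closed. It suffices to prove that any $\varphi$ agrees, on any given finite-dimensional subspace $L\subset E_\alpha$, with a functional outside $\Phi$.

Enlarge $L$ to contain $N(\Delta)\cdot\Delta$. Let $\mu^1,\dots,\mu^r$ list an orthonormal basis of $V(\Delta)$ together with its negatives. By repeated use of Lemma 3.1, choose $x^1,\dots,x^r\in\operatorname{conv}\Delta$ such that each map $\lambda\mapsto\lambda\cdot x^j$ is injective on $V(\Delta)$ and the sum
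$$L+V(\Delta)\cdot x^1+\dots+V(\Delta)\cdot x^r$$
is direct. There is then a linear functional $\psi$ on $E_\alpha$, vanishing on $L$, with $\psi(\lambda\cdot x^j)=(\lambda,\mu^j)$ for $\lambda\in V(\Delta)$. This equality holds for every $\lambda\in R^m$, since both sides vanish on $N(\Delta)$.

On $K$, the function $\max_j(\lambda,\mu^j)$ has a positive minimum, while the functions $\varphi(\lambda\cdot x^j)+\langle x^j,y\rangle$ are bounded. Hence $\varphi+t\psi\notin\Phi$ for large $t$. ∎

By CH, the nonempty countable subsets of the spaces $E^m$, $m\in\mathbb N$, can be listed as $\Delta_\xi$, $\xi<\omega_1$. Choose $\varphi_\alpha$ recursively so that (3.2) holds for every $\Delta_\xi$ with $\xi<\alpha$ which is contained in a power of $E_\alpha$. At each step only countably many meagre sets must be avoided. This completes the definition of $E$.

**THEOREM 3.1.** *Assume CH. Let $C\subset E^m$ be a closed convex set containing $0$. There is $\rho<\omega_1$ such that $\mu\otimes a_\beta\in C$ for all $\mu\in V(C)$ and all $\beta\ge\rho$.*

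PROOF. Choose a nonempty countable set $\Delta\subset C$ with $\dim N(\Delta)$ minimal. Then $N(\Delta)=N(C)$, since any $\lambda\notin N(C)$ can be excluded by adding countably many points. Write $\Delta=\Delta_\xi$, and take $\rho>\xi$ with $\Delta\subset E_\rho^m$.

Let $y\in E^m$ be bounded above on $C$. Express it as a finite sum
$$y=y'+\sum_{\alpha\ge\rho}(\lambda^\alpha\otimes b_\alpha+\nu^\alpha\otimes a_\alpha),\qquad y'\in E_\rho^m .$$
We claim that every $\lambda^\alpha$ belongs to $N(C)$. If not, let $\alpha$ be the largest exception.

The terms $\nu^\gamma\otimes a_\gamma$ vanish on $\Delta$. For $\gamma>\alpha$, the set $\lambda^\gamma\cdot\Delta$ spans a finite-dimensional subspace of $E_\rho$. By nondegeneracy on $E_\rho$, the term $\lambda^\gamma\otimes b_\gamma$ therefore acts on $\Delta$ like an element of $E_\rho^m$. It follows that, for some $y''\in E_\alpha^m$,
$$\langle x,y\rangle=\varphi_\alpha(\lambda^\alpha\cdot x)+\langle x,y''\rangle\qquad(x\in\operatorname{conv}\Delta).$$
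This contradicts (3.2) and proves the claim.

For $\mu\in V(C)$ and $\beta\ge\rho$, (3.1) now gives
$$\langle\mu\otimes a_\beta,y\rangle=\sum_{\alpha\ge\rho}(\mu,\lambda^\alpha)\langle a_\beta,b_\alpha\rangle=0 .$$
The bipolar theorem yields $\mu\otimes a_\beta\in C$. ∎

Let $\mathcal E$ be the class of spaces $E^m\times R^k$ with $m,k\ge0$, each paired with itself. Identifying $R^k$ with a subspace of $E$, we may regard $E^m\times R^k$ as a closed topological subspace of $E^{m+1}$.

**COROLLARY.** *Assume CH, and let $X\in\mathcal E$. Every closed convex subset of $X$ containing no line is finite-dimensional, and so is every bounded subset. The Mackey and weak topologies of $X$ coincide, and every linearly independent sequence in $X$ is unscalable.*

PROOF. Translate a nonempty closed convex set $C$ without lines so that it contains $0$. Theorem 3.1 gives $V(C)=\{0\}$, so all coordinate projections of $C$ are finite-dimensional. This applies to the closed convex hull of any bounded set. The last two assertions follow from the finite dimension of bounded sets. ∎

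## §4. The closedness of the sets $H$ and $H^*$

We use the following case of Dieudonné's theorem ([8]; see [13; Corollary 2 of Theorem 2.1]). If two closed convex cones meet only at $0$ and one of them is locally compact, then their difference is closed.

First we remove local compactness from [13; Theorem 2.1] within the class $\mathcal E$.

**THEOREM 4.1.** *Assume CH. Let $X,U\in\mathcal E$, let $T\colon X\to U$ be continuous and linear, and let $C\subset X$ and $D\subset U$ be closed convex cones with $C\cap T^{-1}(D)=\{0\}$. Then $T(C)-D$ is closed.*

PROOF. Regard $X$ and $U$ as closed subspaces of $E^p$ and $E^q$. The set
$$\Gamma=\{(x,z);\ x\in C,\ Tx-z\in D\}$$
is a closed convex cone in $E^{p+q}$. Its projection on $E^q$ is $T(C)-D$, and it meets $E^p\times\{0\}$ only at the origin.

By Theorem 3.1, $V(\Gamma)$ meets $R^p\times\{0\}$ only at the origin. Hence there is a $p\times q$ matrix $\Lambda$ with $V(\Gamma)\subset\{(\Lambda\nu,\nu);\ \nu\in R^q\}$. The rows of the matrix $(I,-\Lambda)$ are orthogonal to $V(\Gamma)$, so they belong to $N(\Gamma)$. Thus there is a finite-dimensional subspace $L\subset E^p$ such that
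$$x-\Lambda z\in L\quad\text{for all }(x,z)\in\Gamma .$$

The linear homeomorphism $(x,z)\mapsto(x-\Lambda z,z)$ carries $\Gamma$ onto a closed convex cone $\Gamma'\subset L\times E^q$. This cone meets the locally compact cone $L\times\{0\}$ only at the origin. By Dieudonné's theorem, the set
$$\Gamma'-(L\times\{0\})=L\times(T(C)-D)$$
is closed. Therefore $T(C)-D$ is closed. ∎

**THEOREM 4.2.** *Assume CH. For every program with $X,Z\in\mathcal E$, condition* (F) *implies that $H$ is closed, and condition* (F\*) *implies that $H^*$ is closed.*

PROOF. As in [13], take $U=Z\times R$, $Tx=(Ax,\langle x,y_0\rangle)$, $C=P$ and $D=Q\times(-\infty,0]$. Then $H=T(C)-D$, and (F) says that $C\cap T^{-1}(D)=\{0\}$. Theorem 4.1 proves the first assertion.

For the second, apply the first to the program with operator $-A^*$, cones $Q^+$ and $P^+$, and objective $-z_0$. Its condition (F) is (F\*). Its set $H$ is obtained from $H^*$ by changing the sign of the first coordinate. ∎

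**REMARK 4.1.** If $X\in\mathcal E$ and $P$ is pointed, then $P$ is finite-dimensional, so Theorem 1.1(b) applies with an arbitrary pair $(Z,W)$. For general $P$, some restriction on $(Z,W)$ is necessary. Let $X=Y=Z=P=E$, and let $W\subset E$ be the kernel of a discontinuous linear functional. Such a functional exists because the algebraic dual of $E$ has larger cardinality than $E$. Take $A$ to be the identity, $Q=\{0\}$, $z_0=0$ and $y_0\notin W$. Then (F) holds, but $M=0$ and $M^*=-\infty$.

Under (BS) the situation is the opposite. The closed cone of Theorem 2.1 allows us to reproduce the mechanism of Gale's example (see [15]).

**THEOREM 4.3.** *Assume* (BS), *and let $(X,Y)$ be a pair such that $X$ contains an unscalable sequence. There is a program with $Z=W=R^2$, $Q=\{0\}$ and an infinite-dimensional cone $P$ such that:*

(a) *$y_0$ is positive on $P\setminus\{0\}$, so that $P$ is pointed and* (F) *holds;*

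(b) *$M=1$ and $M^*=0$, and both values are attained.*

*In particular, $H$ is not closed.*

PROOF. Choose $x_0\in X$ and $v\in Y$ with $\langle x_0,v\rangle=1$. If $(e_n)$ is unscalable, so is the sequence $e_n'=e_n-\langle e_n,v\rangle x_0$. Indeed, if $(t_ne_n')$ were bounded, we could decrease the $t_n$ to make $(t_n\langle e_n,v\rangle)$ bounded as well.

Apply Theorem 2.1 to $(e'_n)$, obtaining $(x_n)_{n\ge1}$, $K$, $y_1$ and $y_2$. Since $v$ vanishes on $K$, we may add multiples of $v$ to $y_1$ and $y_2$ so that $\langle x_0,y_1\rangle=0$ and $\langle x_0,y_2\rangle=1$. The cone
$$P=\{tx_0+x;\ t\ge0,\ x\in K\}=\{x;\ \langle x,v\rangle\ge0,\ x-\langle x,v\rangle x_0\in K\}$$
is closed. Put
$$Ax=(\langle x,y_1\rangle,\langle x,y_2\rangle),\qquad z_0=(0,1),\qquad y_0=v+y_1 .$$
The functional $y_0$ is positive at each of $x_0,x_1,\dots$, which proves (a).

If $x\in P$ and $\langle x,y_1\rangle=0$, then $x$ is a multiple of $x_0$. Hence $x_0$ is the only feasible point of (1.1), and $M=1$.

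If $w=(w_1,w_2)$ is feasible for (1.2), evaluation at $x_n$ gives
$$w_2\le(1-w_1)\frac{\langle x_n,y_1\rangle}{\langle x_n,y_2\rangle}\qquad(n\ge1).$$
The right side tends to $0$, so $w_2\le0$. Since $w=0$ is feasible, $M^*=0$. The last assertion follows from Theorem 1.1(a). ∎

## §5. Superconsistency conditions and independence

In the class $\mathcal E$, the interior assumption of Theorem 1.1(c) is also unnecessary.

**THEOREM 5.1.** *Assume CH. For every program with $X,Z\in\mathcal E$, condition* (F) *is equivalent to* (G), *and* (F\*) *is equivalent to* (G\*). *The interiors may be taken in the weak topology.*

PROOF. The weak and Mackey topologies agree by the corollary of Theorem 3.1. Put $K=P\cap A^{-1}(Q)$ and
$$\Omega=\{y\in Y;\ \langle x,y\rangle>0\text{ for all }x\in K\setminus\{0\}\}.$$
Condition (F) means that $y_0\in\Omega$. We have $A^*(Q^+)+P^+\subset K^+$, and every interior point of $K^+$ lies in $\Omega$. Thus (G) implies (F).

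Assume (F). Then $K$ is pointed, hence finite-dimensional. Its intersection with a unit sphere of its span is compact, so $\Omega$ is weakly open. Let $y\in\Omega$, and form $H$ with $y$ in place of $y_0$. This cone is closed by Theorem 4.2, and it does not contain $(0,-1)$. Separation gives $w\in W$ such that
$$\langle x,y\rangle-\langle Ax-z,w\rangle\ge0\qquad(x\in P,\ z\in Q).$$
Hence $w\in Q^+$ and $y-A^*w\in P^+$. We have proved that $\Omega\subset A^*(Q^+)+P^+$, which gives (G).

The second equivalence follows by the substitution used in Theorem 4.2. ∎

**THEOREM 5.2.** *Each of the following statements is true under CH and false under* (BS). *Consequently, if ZFC is consistent, each is independent of ZFC.*

(a) *There is a pair $(X,Y)$ with an unscalable sequence in $X$ such that* (F) *implies the closedness of $H$ for all programs with $\dim Z<\infty$.*

(b) *There is a pair $(X,Y)$ with an unscalable sequence in $X$ such that* (F) *implies $M=M^*$ for all programs with $\dim Z<\infty$ and finite values $M$, $M^*$.*

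(c) *There is an infinite-dimensional pair $(X,Y)$ such that, for all programs with $\dim Z<\infty$, condition* (F) *implies that $y_0$ is a weak interior point of $A^*(Q^+)+P^+$.*

(d) *There is an infinite-dimensional Hausdorff locally convex space in which every pointed closed convex cone is finite-dimensional.*

PROOF. Under CH, take $X=Y=E$ and use the corollary of Theorem 3.1 together with Theorems 4.2, 1.1(a) and 5.1.

Assume (BS). Theorem 4.3 refutes (a) and (b). For (c) and (d), let $(X,Y)$ be any infinite-dimensional pair. We claim that there are an infinite-dimensional closed convex cone $P\subset X$ and an element $y_0\in Y$ positive on $P\setminus\{0\}$.

If $X$ contains an unscalable sequence, this is part of Theorem 4.3. Otherwise choose $x_0$ and $y_0$ with $\langle x_0,y_0\rangle=1$. The kernel of $y_0$ then contains a bounded linearly independent sequence $(x_n)$. Let $P$ be the closed convex cone generated by the vectors $x_0+x_n$. For every $y\in Y$ there is a constant $c_y$ with $|\langle x,y\rangle|\le c_y\langle x,y_0\rangle$ on $P$. Hence $y_0$ is positive on $P\setminus\{0\}$, and the claim is proved.

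The cone $P$ is pointed. Since any Hausdorff locally convex space is paired with its dual, (d) fails. Finally, with $A=0$, condition (F) holds and $A^*(Q^+)+P^+=P^+$. If this set had a weak interior point, it would contain a translate of the annihilator of a finite-dimensional subspace $L\subset X$. That would force $P\subset L$, which is impossible. Thus (c) fails. ∎

**REMARK 5.1.** The unscalable sequence is part of statements (a) and (b). We make no claim about the necessity of local compactness in pairs without such a sequence. Statements (c) and (d) carry no restriction of this kind.
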